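# The Gain of Non-Uniform Sampling in Kalman Filtering with Isotropic Process Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sensor observing a discrete LTI system may be sampled at only $p$ of $N$ times. We ask how much the best choice of times reduces the total mean square error (MSE) of the Kalman filter, compared with spacing the samples evenly. The process noise and the initial state both have covariance $\omega I$. The sensor matrix and the measurement noise level are arbitrary. If the state matrix $A$ is symmetric with eigenvalues in $[0,1]$, even spacing is within a factor 25 of optimal for every dimension, horizon and budget. For such $A$, in the long run at one sample per $h$ steps, the factor is 2, and optimizing the schedule is worth at most $h-1$ steps of measurement delay. For general $A$ the gain is $O(\kappa^2)$, where $\kappa$ is the Ritt resolvent constant of $A$, and this order is attained. If the powers of $A$ are bounded, the gain is bounded over all sensors, horizons and budgets exactly when $A$ has at most one distinct eigenvalue on the unit circle.**

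## I. INTRODUCTION

A battery-powered sensor that monitors a temperature field or tracks a vehicle cannot afford to measure at every time step. The usual remedy is to wake it at regular intervals. The alternative is to optimize the measurement times, which requires a model and a combinatorial search. Before starting that search, a designer would like to know what it can achieve. We study this question in the following setting:

- The dynamics and the sensor are linear and time-invariant, with Gaussian noise.
- A sample is a raw, noisy, possibly partial measurement. The sensor records nothing between samples.
- The schedule is chosen offline, and its cost is the filtering MSE summed over time.

Section II formulates the problem. Sections III A and III B derive a lower bound on the error of every schedule when the state matrix is symmetric with eigenvalues in $[0,1]$. Section III C applies it, and Section III D treats general state matrices. Section IV gives examples, and Section V concludes.

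**Problem:** Given the state matrix, bound the ratio between the MSE of evenly spaced samples and the MSE of the best schedule with the same budget, uniformly over all sensors, horizons and budgets.

**Literature Review:** Hartman and Baras [1] study this sampling problem through supermodularity. They assume entrywise nonnegative $A$ and $C$ and restrict the noise levels, and their greedy guarantee concerns the reduction in MSE. Related guarantees for sensor selection appear in [2] and [3], and these also depend on the sensor and noise parameters. Bounding the MSE itself is harder. For static design, Mussmann [4] shows that the worst-case ratio of the greedy algorithm grows linearly with the signal-to-noise ratio of a single measurement. Steady-state sensor selection has no polynomial-time constant-factor approximation unless P = NP [5].

Regular schedules are known to be optimal in special cases. Dance and Silander [6] treat scalar systems, where threshold policies generate mechanical words. Antunes and Hespanha [7] treat full state feedback. Shi, Cheng and Chen [8] treat a sensor that transmits its own running estimate, and Mirkin [9] allows the sampler itself to be designed. In the last three settings, the latest sample conveys everything available at the sensor. With raw partial measurements, two nearby samples can reveal what neither reveals alone. This is the source of pathological sampling periods [10] and of the advantage of paired samples for bandpass signals [11].

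**Contribution:** Under the isotropic noise model of [1], we bound the gain by an absolute constant for symmetric $A$ with eigenvalues in $[0,1]$, and by $O(\kappa^2)$ in general. Among matrices with bounded powers, we characterize those with bounded gain. We also show that the hypotheses of [1] allow an arbitrarily large gain. The bounds concern the MSE itself and need no supermodularity. We know of no earlier approximation guarantee for this problem that is independent of the dimension, the sensor and its noise level.

## II. PROBLEM FORMULATION

### A. Dynamics and Measurement Model

Let
$$x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0, \tag{1}$$
where $x_{-1}=0$, $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noise vectors are independent, with $w_k\sim N(0,\omega I)$, $v_k\sim N(0,V)$ and $V\succ0$. In particular, $x_0$ has covariance $\omega I$, as in [1].

Rescaling the state and replacing $C$ by $\sqrt\omega\,V^{-1/2}C$ changes no ratio of errors. We therefore take $\omega=1$ and $V=I$. A prime denotes transposition.

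### B. Non-Recursive Formulation

For a set $P$ of sampling times, let
$$\Sigma_k(P)=\operatorname{Cov}(x_k\mid y_t:\ t\in P,\ t\le k).$$
A *path* is a sequence $\xi_{-1}=0,\xi_0,\dots,\xi_k$ in $\mathbb R^n$. Its *cost* is
$$c_k(\xi)=\sum_{t=0}^k|\xi_t-A\xi_{t-1}|^2+\sum_{t\in P,\ t\le k}|C\xi_t|^2 .$$
We call the two sums the process cost and the sensor cost. The next lemma is the standard least-squares form of the filter [12].

**Lemma 1.** *For every $u\in\mathbb R^n$,*
$$u'\Sigma_k(P)u=\max_\xi\,\{2u'\xi_k-c_k(\xi)\}. \tag{2}$$
*At the maximizer, $u'\xi_k=c_k(\xi)=u'\Sigma_k(P)u$.*

*Proof:* The cost is the quadratic form of the posterior precision matrix $H$ of $(x_0,\dots,x_k)$. The function $2b'\xi-\xi'H\xi$ has maximum $b'H^{-1}b$, attained at $\xi=H^{-1}b$. ∎

For $a\in[0,1]$ and an integer $g\ge1$, define
$$s_g=\sum_{i=0}^{g-1}a^{2i},\qquad r_g=\sum_{i=0}^{g-1}a^i,\qquad \alpha_g=\frac{a^g}{s_g},\qquad \beta_g=\frac{(1-a^g)^2}{s_g},$$
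and set $s_0=\beta_0=0$. By Cauchy–Schwarz, the least process cost of moving a scalar system with coefficient $a$ from $y$ to $x$ in $g$ steps is
$$\frac{(x-a^gy)^2}{s_g}=\alpha_g(x-y)^2+\beta_g\frac{x^2+y^2}{2}+\frac{1-a^2}{2}(x^2-y^2). \tag{3}$$
The last term telescopes along a path.

### C. Sampling Model

For $1\le p\le N$, the *even schedule* is
$$U_{N,p}=\left\{\left\lceil \frac{j(N+1)}{p+1}\right\rceil-1:\ j=1,\dots,p\right\}.$$
It cuts $[-1,N]$ into $p+1$ gaps, each of length $h$ or $h+1$, where $h=\lfloor (N+1)/(p+1)\rfloor$.

On the infinite horizon, for an integer $h\ge1$, let $U_h=\{h-1,2h-1,\dots\}$. A schedule $P$ has *rate at most $1/h$* if $\limsup_N|P\cap[0,N)|/N\le1/h$.

### D. Optimization Formulation

The total and long-run errors are
$$f_N(P)=\sum_{k=0}^{N-1}\operatorname{tr}\Sigma_k(P),\qquad J(P)=\liminf_{N\to\infty}\frac{f_N(P)}N\in[0,\infty].$$
We count the error at time 0, which [1] omits. The *gain of non-uniform sampling* is
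$$G(A)=\sup_{C,N,p}\ \frac{f_N(U_{N,p})}{\min_{|P|\le p}f_N(P)},$$
where $C$ may have any number of rows.

## III. MAIN RESULT

### A. Interpolation

By (2), a cheap path certifies a large error. We take the optimal path for uniform sampling, interpolate its sampled values linearly, and slide it along an arbitrary schedule. Linear interpolation does not depend on the eigenvalues of $A$, so it commutes with $C$. Part (ii) below shows that resampling the interpolant does not increase the cost on average, for all eigenvalues in $[0,1]$ at once.

For a real square-summable sequence $z=(z_j)_{j\le0}$, put
$$E_{a,h}(z)=\sum_{j\le0}\frac{(z_j-a^hz_{j-1})^2}{s_h}.$$
Its *interpolant* is the function $\ell$ on the integers $t\le0$ that satisfies $\ell(jh)=z_j$ and is linear between these points. Let $\gamma=hs_h/r_h^2$. Since $s_h^2\le r_h^2\le hs_h$,
$$1\le\gamma\le h/s_h. \tag{4}$$

**Lemma 2.** *Let $a\in[0,1]$.*

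*(i) $E_{a,1}(\ell)\le\gamma E_{a,h}(z)$.*

*(ii) Let $-1=t_0<t_1<\dots<t_q<N$, $g_i=t_i-t_{i-1}$ and $T=\max(N,qh)$. Then*
$$\sum_{i=1}^q\ \sum_{k\ge t_i}\frac{\big(\ell(t_i-k)-a^{g_i}\ell(t_{i-1}-k)\big)^2}{s_{g_i}}\le T\,E_{a,h}(z). \tag{5}$$

The proof is in the Appendix. For $a=0$, inequality (5) reads
$$\sum_i\sum_{k\ge t_i}\ell(t_i-k)^2\le T\sum_jz_j^2 .$$
Applied to each output channel, this case controls the sensor cost.

### B. A Lower Bound for Every Schedule

In this subsection and the next, $A$ is symmetric with eigenvalues in $[0,1]$. Fix a unit eigenvector $u$ with eigenvalue $a$. After a rotation, $A=\operatorname{diag}(a_1,\dots,a_n)$, $a_1=a$, and $u$ is the first coordinate vector. Write
$$e_k(P)=u'\Sigma_k(P)u,\qquad F_N(P)=\sum_{k=0}^{N-1}e_k(P),\qquad \bar e(P)=\liminf_N\frac{F_N(P)}N .$$

Let $\eta_L=e_{Lh-1}(U_h)$ be the error just after the $L$th uniform sample. Minimizing the cost between samples in (2) gives
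$$\eta_L=\max_z\{2u'z_0-Q(z)\},\qquad Q(z)=\sum_{i=1}^nE_{a_i,h}(z^i)+\sum_{j\le0}|Cz_j|^2. \tag{6}$$
Here $z$ ranges over $\mathbb R^n$-valued sequences with $z_j=0$ for $j\le-L$, and $z^i$ is the $i$th coordinate.

**Lemma 3.** *(i) The sequence $\eta_L$ is nondecreasing, and $\eta_{2L}\le2\eta_L$.*

*(ii) If the first $j$ gaps of $P$, counted from $-1$, have length $h$ or $h+1$, then its $j$th time $t_j$ satisfies $e_{t_j}(P)\le(1+1/h)\eta_j$.*

The proof is in the Appendix. Write $\eta_\infty=\lim_L\eta_L$.

**Lemma 4.** *Let $P\subseteq\{0,\dots,N-1\}$, $T=\max(N,h|P|)$, $L\ge1$ and $Lh\le N$. Then*
$$F_N(P)\ge\frac{(N+1-Lh)^2}{\gamma T}\,\eta_L. \tag{7}$$

*Proof:* Let $z$ be the maximizer in (6), so that $u'z_0=Q(z)=\eta_L$. Let $\ell$ be its coordinatewise interpolant.

There are $K=N+1-Lh$ times $k$ with $Lh-1\le k\le N-1$. For each of them $\ell(-1-k)=0$, and we define a path ending at time $k$ as follows:

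- The first coordinate equals $\ell^1(t-k)$ at every time $t$.
- Each other coordinate $i$ equals $\ell^i(t-k)$ at $t=-1$ and at the times $t\le k$ in $P$. Between these times it takes the cheapest route. After the last of them it evolves at zero cost.

Now add the costs of these $K$ paths. By Lemma 2(i), the first coordinate contributes process cost at most $K\gamma E_{a,h}(z^1)$. By (3) and (5), coordinate $i>1$ contributes at most $TE_{a_i,h}(z^i)$.

At every sampling time the whole path equals $\ell(t-k)$, and $C\ell$ is the interpolant of $Cz$. Hence (5) with $a=0$ bounds the total sensor cost by $T\sum_j|Cz_j|^2$.

The total cost is therefore at most $\gamma T\eta_L$, and every path has $u'\xi_k=\eta_L$. Multiplying all paths by $\theta$ and applying (2) gives
$$F_N(P)\ge2\theta K\eta_L-\theta^2\gamma T\eta_L.$$
Take $\theta=K/(\gamma T)$. ∎

### C. Symmetric State Matrices

Let
$$J_0=\frac1h\sum_{d=0}^{h-1}\sum_{i=0}^{d-1}\operatorname{tr}A^{2i}.$$
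This is the long-run error of $U_h$ with a perfect full-state sensor.

**Theorem 1.** *In model (1), let $A$ be symmetric with eigenvalues in $[0,1]$, and let $C$ be arbitrary.*

*(a) If $P$ has rate at most $1/h$, then*
$$J(U_h)\le J(P)+J_0\le2J(P).$$

*(b) If $1\le p\le N$ and $|P|\le p$, then*
$$f_N(U_{N,p})\le25\,f_N(P).$$
*The factor is 7 when $p+1$ divides $N+1$.*

*The factors 2, 25 and 7 also hold for the error along each eigenvector of $A$.*

*Proof:* We treat one eigenvector and then sum over an orthonormal eigenbasis.

If $t$ is the last element of $P\cup\{-1\}$ with $t\le k$, then, with $e_{-1}=0$,
$$e_k(P)=a^{2(k-t)}e_t(P)+s_{k-t}. \tag{8}$$
Let $R_N(P)$ be the sum of the last term over $0\le k<N$. Then $R_N(P)\le F_N(P)$. Moreover $R_N(P)=\sum_g\rho(g)$, where $g$ runs over the gaps that $P$ cuts in $[-1,N]$ and $\rho(g)=\sum_{d=0}^{g-1}s_d$. The function $\rho$ is convex, and $\rho(0)=0$.

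(a) Sum the inequality $\rho(g)\ge s_hg-(hs_h-\rho(h))$ over the gaps. The subtracted constant is nonnegative, and there are at most $N/h+o(N)$ gaps. Hence $\bar e(P)\ge\rho(h)/h$.

Letting $N\to\infty$ and then $L\to\infty$ in (7) gives $\eta_\infty\le\gamma\bar e(P)$. By (8), the averages for $U_h$ converge in $[0,\infty]$, and
$$\bar e(U_h)=\frac{s_h}h\eta_\infty+\frac{\rho(h)}h. \tag{9}$$
By (4), this is at most $\bar e(P)+\rho(h)/h\le2\bar e(P)$. The terms $\rho(h)/h$ sum to $J_0$ over the eigenbasis, and the terms $\bar e(P)$ sum to at most $J(P)$.

(b) Put $U=U_{N,p}$, $h=\lfloor(N+1)/(p+1)\rfloor$ and $L=\lceil p/2\rceil$. Convexity of $\rho$ gives
$$R_N(U)\le R_N(P)\le F_N(P).$$
Let $c=1$ if all gaps of $U$ equal $h$, and $c=1+1/h$ otherwise. Every gap $g$ of $U$ has $s_g\le cs_h$. By (8) and Lemma 3,
$$F_N(U)-R_N(U)\le c^2s_h\sum_{j=1}^p\eta_j\le c^2s_h(2p-L)\eta_L\le\tfrac32c^2p\,s_h\eta_L .$$
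Since $ph\le N$ and $Lh\le(N+1)/2$, inequalities (4) and (7) give
$$s_h\eta_L\le\frac{4hN}{(N+1)^2}F_N(P)\le\frac4pF_N(P).$$
Thus $F_N(U)\le(1+6c^2)F_N(P)$, and $c\le2$. ∎

The additive term $J_0$ does not depend on the sensor, so the ratio in (a) approaches 1 when the optimal error is large compared with $J_0$.

The next result measures the gain in units of time. Let
$$J^{(d)}(P)=\liminf_N\frac1N\sum_{k=0}^{N-1}\operatorname{tr}\operatorname{Cov}(x_{k+d}\mid y_t:\ t\in P,\ t\le k)$$
be the long-run error when every sample arrives $d$ steps late.

**Theorem 2.** *Under the assumptions of Theorem 1, every schedule $P$ of rate at most $1/h$ satisfies*
$$J(U_h)\le J^{(h-1)}(P).$$

*Proof:* The case $h=1$ is immediate. For $h\ge2$ it suffices to prove, for each eigenvector,
$$\bar e(U_h)\le a^{2(h-1)}\bar e(P)+s_{h-1}. \tag{10}$$
For $a=0$ this holds because $e_k\le1$. For $a=1$ it follows from $\bar e(U_h)\le\bar e(P)+\rho(h)/h$.

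Let $0<a<1$, $\nu=1/(1-a^2)$ and $\varphi(t)=\nu a^{-t}$ for $t\le0$. Given a path $\xi$ ending at $k$, put $\chi_t=\varphi(t-k)u-\xi_t$. Since $\varphi(t-k)-a\varphi(t-1-k)=a^{k-t}$, completing the square gives
$$2u'\xi_k-\sum_{t=0}^k|\xi_t-A\xi_{t-1}|^2=s_{k+1}-\sum_{t=0}^k|\chi_t-A\chi_{t-1}|^2. \tag{11}$$
Similarly, let $z$ maximize (6) and put $\hat z_j=\varphi(jh)u-z_j$. Then
$$\sum_iE_{a_i,h}(\hat z^i)+\sum_j|Cz_j|^2=\nu-2u'z_0+Q(z)=\nu-\eta_L. \tag{12}$$

We modify the interpolation so that it reproduces $\varphi$. Let $\tilde r=\sum_{i=0}^{h-1}a^{-i}$. For a sequence $z$ with interpolant $\ell$, define
$$(Sz)(t)=\sum_{d=0}^{h-1}b_d\,\ell(t-d),\qquad b_d=\frac{h\,a^{-d}}{r_h\tilde r},\qquad \sum_db_d=\frac h{r_h}.$$
The interpolant of $(\varphi(jh))_j$ is $\varphi$ times an $h$-periodic function. The sum of that function over a period is $\sum_{|i|<h}(1-|i|/h)a^i=r_h\tilde r/h$. Hence $S$ maps $(\varphi(jh))_j$ to $\varphi$.

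For $Lh-1\le k<N$, prescribe $\xi_t=(Sz)(t-k)$ at $t=-1$ and at the times $t\le k$ in $P$. At those times $\chi_t=(S\hat z)(t-k)$. Elsewhere choose $\chi$ to minimize the last sum in (11).

Replacing $\ell$ by $\ell(\cdot-d)$, with $d\ge0$, only deletes terms from the left side of (5). So (2), (5), (11), (12) and the triangle inequality give
$$F_N(P)\ge\sum_{k=Lh-1}^{N-1}s_{k+1}-\frac{h^2}{r_h^2}\,T(\nu-\eta_L),$$
where $T=N+o(N)$. In the limit,
$$0\le\nu-\bar e(P)\le(h/r_h)^2(\nu-\eta_\infty).$$
By (9) and the identity $\nu-s_d=a^{2d}\nu$,
$$\nu-\bar e(U_h)=\frac{s_h}h(\nu-\eta_\infty)\ge\frac{s_h}h\cdot\frac{r_h^2}{h^2}\,\big(\nu-\bar e(P)\big).$$
Both $s_h/h$ and $r_h^2/h^2$ are at least $a^{h-1}$, by the arithmetic–geometric mean inequality. Rearranging gives (10). ∎

### D. General State Matrices

The *Ritt constant* of $A$ is
$$\kappa(A)=\sup_{|\zeta|>1}\|(\zeta-1)(\zeta I-A)^{-1}\|,$$
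taken to be infinite if $A$ has an eigenvalue outside the closed unit disc. It is the $H_\infty$ gain from the process noise to the increments $x_k-x_{k-1}$. The Parseval step below is the standard proof of discrete maximal regularity in Hilbert space [13].

**Theorem 3.** *In model (1), let $\kappa=\kappa(A)<\infty$. Then*
$$G(A)\le50(2\kappa+1)^2.$$
*Moreover, $J(U_h)\le4(2\kappa+1)^2J(P)$ for every $C$ and every $P$ of rate at most $1/h$.*

*Proof:* Let $B=\big((I-A)'(I-A)\big)^{1/2}$ and $\tilde A=(I+B)^{-1}$. We compare (1) with the system
$$\tilde x_k=\tilde A(\tilde x_{k-1}+w_k),$$
observed through the same sensor. Write $\delta_t=\xi_t-\xi_{t-1}$. The proof of Lemma 1 applies to both systems, with process costs
$$E=\sum_{t=0}^k|\delta_t+(I-A)\xi_{t-1}|^2,\qquad \tilde E=\sum_{t=0}^k|\delta_t+B\xi_t|^2 .$$

We have $|B\xi|=|(I-A)\xi|$ and
$$2\sum_{t=0}^k\delta_t'B\xi_t=\xi_k'B\xi_k+\sum_{t=0}^k\delta_t'B\delta_t\ge0.$$
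Therefore $E\le2\sum_{t=0}^k(|\delta_t|^2+|B\xi_t|^2)\le2\tilde E$.

For the reverse bound, extend the path by $\xi_t=A\xi_{t-1}$ for $t>k$, and put $\epsilon_t=\xi_t-A\xi_{t-1}$. The transfer function from $\epsilon$ to $\delta$ is $(\zeta-1)(\zeta I-A)^{-1}$. Parseval's identity on circles of radius decreasing to 1 gives $\|\delta\|_2\le\kappa\|\epsilon\|_2=\kappa\sqrt E$. Since $(I-A)\xi_t=\epsilon_{t+1}-\delta_{t+1}$, it follows that $\tilde E\le(2\kappa+1)^2E$.

The sensor costs agree. Hence (2) gives, for every $P$ and $k$,
$$\tfrac12\tilde\Sigma_k(P)\preceq\Sigma_k(P)\preceq(2\kappa+1)^2\,\tilde\Sigma_k(P). \tag{13}$$

The state $\tilde A^{-1}\tilde x_k$ follows model (1) with sensor $C\tilde A$ and state matrix $\tilde A$, which is symmetric with eigenvalues in $(0,1]$. The trace of $\tilde\Sigma_k$ is a fixed positive combination of that system's errors along eigenvectors. Thus the factors 25 and 2 of Theorem 1 apply to it. By (13), returning to (1) costs a further factor $2(2\kappa+1)^2$. ∎

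**Theorem 4.** *In model (1), suppose $\sup_k\|A^k\|<\infty$. Then $G(A)<\infty$ if and only if $A$ has at most one distinct eigenvalue of modulus 1.*

*Proof:* Since the powers are bounded, the eigenvalues of modulus 1 are semisimple.

*Case 1: there is at most one such eigenvalue.* If there is one, it is $1$ or $-1$. The substitution $x_k\mapsto(-1)^kx_k$ shows that $G(-A)=G(A)$, so we may assume it is 1. Then $A$ is similar to $I\oplus A_0$, where $A_0$ has spectral radius below 1 and either block may be absent. Hence $\kappa(A)<\infty$, and Theorem 3 applies.

*Case 2: there are at least two.* Let $X$ be the real invariant subspace of these eigenvalues. The restriction $A|_X$ is not a multiple of the identity, so some unit vector $u\in X$ is not an eigenvector. There are constants $c_0,c_1>0$ with $|A^tu|\ge c_0$ and $\|A^t\|\le c_1$ for all $t\ge0$. Let $\Pi=I-uu'$.

Fix an even $p$. By Dirichlet's simultaneous approximation theorem, positive powers of $A|_X$ come arbitrarily close to the identity. Choose $h\ge1$ such that $|\Pi A^{jh}u|\le1/p$ for $1\le j\le p$. Set
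$$C=\Pi/\sqrt h,\qquad N=(p+1)h-1 .$$
Then $U_{N,p}=\{h-1,\dots,ph-1\}$.

For each $k<N$, the path $\xi_t=(t+1)A^{t+1}u$ has process cost at most $c_1^2N$. Its sensor cost under $U_{N,p}$ is at most $\sum_{j\le p}(jh)^2/(hp^2)\le N$. Scaling this path in (2) gives $\operatorname{tr}\Sigma_k\ge|\xi_k|^2/c_k(\xi)$, so
$$f_N(U_{N,p})\ge\sum_{k=0}^{N-1}\frac{c_0^2(k+1)^2}{(c_1^2+1)N}\ge\frac{c_0^2N^2}{3(c_1^2+1)}.$$

Now sample in pairs, with $P=\{2jh-2,\,2jh-1:\ 1\le j\le p/2\}$. The map $x\mapsto(\Pi x,\Pi Ax)$ is injective because $\Pi Au\ne0$. Applying a fixed left inverse to $\sqrt h\,(y_{t-1},y_t)$ estimates $x_{t-1}$ with MSE $O(h)$. Propagating this estimate, or the known state $x_{-1}$, for at most $2h$ steps keeps the MSE $O(h)$. Hence $f_N(P)=O(Nh)$, with a constant depending only on $A$ and $u$.

The ratio of the two errors is at least a fixed positive multiple of $N/h\ge p$, and $p$ is arbitrarily large. ∎

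By the Perron–Frobenius theorem, it follows that an irreducible nonnegative matrix with spectral radius 1 has bounded gain exactly when it is primitive.

## IV. EXAMPLES

**The order $\kappa^2$ is attained.** Let $K\ge1$,
$$A=\begin{bmatrix}0&0\\K&0\end{bmatrix},\qquad C=\begin{bmatrix}K&0\end{bmatrix},\qquad N=2,\quad p=1 .$$
Then $2K\le\kappa(A)\le4K$. The even schedule $\{1\}$ reveals nothing about $x_0$, so its error is at least $K^2$. The schedule $\{0\}$ has error at most 5. Thus $G(A)\ge\kappa(A)^2/80$.

**A large long-run gain under the hypotheses of [1].** The first example relies on a short horizon, but almost the same gain can persist forever. For $n\ge2$, let $(Ax)^1=0$ and $(Ax)^i=2x^{i-1}$ for $i>1$. Let $C$ read the even-numbered coordinates. The finite Neumann series for the resolvent gives $2^n\le\kappa(A)\le2^{n+1}$.

The variables $x_k^i$ split into independent chains according to the value of $k-i$. The schedule $U_2$ never observes a chain with $k-i$ even. For every second time $k\ge n-1$, the last coordinate therefore has error at least $4^{n-1}$. Hence $J(U_2)\ge4^n/8$.

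Let $P$ consist of the times congruent to 0 or 1 modulo 4, which also has rate $1/2$. Following any $x_k^i$ back along its chain, we reach either a measurement or the start of the chain within three steps. Its error is thus at most $1+4+16+64=85$. Consequently
$$\frac{J(U_2)}{J(P)}\ge\frac{4^n}{680\,n}\ge\frac{\kappa(A)^2}{2720\log_2\kappa(A)}.$$

The hypotheses of [1] are that $A$ and $C$ are entrywise nonnegative, $V=\sigma^2I$, and
$$\omega>1,\qquad \omega(\omega-1)\le1/\tau,\qquad \sigma^2\ge\frac{\omega}{\omega-1}\|\Phi\|^2 .$$
Here $\Phi$ maps the initial state and process noise to the noiseless outputs, and $\tau$ is the largest squared row norm of $\Phi/\sigma$.

In our example $\|\Phi\|\le2^n$ on every horizon. Take $\omega=\sigma^2=1+4^n$, and replace $C$ by $q\ge\omega^2$ stacked copies of $C/\sqrt q$. This preserves $\|\Phi\|$ and all error ratios, and it makes $\tau\le1/q$. All the hypotheses then hold, so they place no bound on the gain.

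**The factor along an eigenvector cannot be 1.** Let $A=\operatorname{diag}(0,1)$ and $C=[1\ \ 1]$. Under $U_h$, the steady-state predicted variance $x$ of the second coordinate solves $x^2=h(x+2)$. The first coordinate has error $1-1/(x+2)$ at sampling times and 1 at other times. Under $U_2$ its average is $1-1/(6+2\sqrt5)\approx0.905$. Alternating equally long blocks of full sampling and no sampling has the same rate, and the average tends to $0.875$ as the blocks grow.

## V. CONCLUSIONS

With isotropic process noise and matching initial covariance, the state matrix alone limits what schedule optimization can achieve. For symmetric matrices with eigenvalues in $[0,1]$, which include sampled diffusions on undirected networks, even spacing is a constant-factor approximation for every sensor, horizon and budget. In general, the worst gain at Ritt constant $\kappa$ has order $\kappa^2$. For matrices with bounded powers, the gain is unbounded exactly when two distinct eigenvalues lie on the unit circle.

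We do not claim that the constants 2, 7 and 25 are best possible. In particular, we have not decided whether $U_h$ exactly minimizes the long-run trace in Theorem 1(a). A logarithmic gap also remains between our upper and lower bounds on the long-run gain in terms of $\kappa$.

## APPENDIX

### PROOF OF LEMMA 2

We first establish three facts about the coefficients:

1. $g\alpha_g\le a$.
2. $\beta_g$ is nondecreasing and concave on the integers $g\ge0$.
3. $\dfrac ah-\alpha_h\le\dfrac{h^2-1}{6h^2}\beta_h$.

By continuity, we may take $a=e^{-\lambda}$ with $\lambda>0$. Fact 1 is the mean inequality $s_g\ge ga^{g-1}$. Fact 2 follows from $\beta_g=(1-a^2)\tanh(\lambda g/2)$.

After multiplication by $s_h/a^h$, Fact 3 becomes
$$\frac1h\sum_{i\in\{1-h,\,3-h,\,\dots,\,h-1\}}(\cosh i\lambda-1)\le\frac{h^2-1}{3h^2}(\cosh h\lambda-1).$$
Comparing power series gives $\cosh i\lambda-1\le(i/h)^2(\cosh h\lambda-1)$. The mean of $i^2$ over the index set is $(h^2-1)/3$, which proves Fact 3.

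Now define
$$D(z)=\sum_{j\le0}(z_j-z_{j-1})^2,\qquad M(z)=\sum_{j\le0}\frac{z_j^2+z_{j-1}^2}2 .$$
By (3),
$$E_{a,h}(z)=\alpha_hD(z)+\beta_hM(z)+\frac{1-a^2}2z_0^2. \tag{14}$$
Summing over each interpolation interval gives
$$D(\ell)=\frac{D(z)}h,\qquad M(\ell)=hM(z)-\frac{h^2-1}{6h}D(z).$$
Together with Fact 3, these identities yield
$$aD(\ell)+\frac{\beta_h}hM(\ell)\le\alpha_hD(z)+\beta_hM(z). \tag{15}$$

(i) We have $\alpha_1=a$, $\beta_1=\gamma\beta_h/h$, $\gamma\ge1$ and $\ell(0)=z_0$. The claim follows from (14) and (15).

(ii) If $a=1$, Cauchy–Schwarz bounds the $i$th inner sum in (5) by $g_iD(\ell)=g_iE_{1,h}(z)$. Since $\sum_ig_i\le T$, the claim follows.

If $a<1$, extend $z$ by $z_j=a^{hj}z_0$ for $j>0$, and extend $\ell$ by interpolation. Let $\bar D$ and $\bar M$ denote the corresponding sums over all integers. The extension adds no process cost, so (3) gives
$$E_{a,h}(z)=\alpha_h\bar D(z)+\beta_h\bar M(z).$$
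Inequality (15) also holds for $\bar D$ and $\bar M$, because it holds interval by interval.

By (3), Cauchy–Schwarz and Fact 1, an inner sum in (5) with gap $g$ is at most
$$\begin{aligned}\sum_{t\in\mathbb Z}\frac{(\ell(t)-a^g\ell(t-g))^2}{s_g}&=\alpha_g\sum_{t\in\mathbb Z}(\ell(t)-\ell(t-g))^2+\beta_g\bar M(\ell)\\&\le ag\,\bar D(\ell)+\beta_g\bar M(\ell).\end{aligned}$$
By Fact 2, there are $b,\tilde b\ge0$ with $\beta_g\le b+\tilde bg$ for all $g$ and equality at $g=h$. Hence
$$\sum_i\beta_{g_i}\le bq+\tilde bT\le T\beta_h/h.$$
The left side of (5) is therefore at most $T\big(a\bar D(\ell)+\frac{\beta_h}h\bar M(\ell)\big)$. By (15), this is at most $TE_{a,h}(z)$. ∎

### PROOF OF LEMMA 3

(i) The feasible set in (6) grows with $L$, so $\eta_L$ is nondecreasing.

Let $z$ be the maximizer for $2L$. The sequence $z^*_j=z_{2j}$ is feasible for $L$. In each coordinate, $D(z^*)\le2D(z)$ and $M(z^*)\le M(z)$. The sensor cost does not increase. By (14), $Q(z^*)\le2Q(z)=2\eta_{2L}$. Testing (6) with $z^*/2$ gives $\eta_L\ge\eta_{2L}/2$.

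(ii) The first two terms on the right side of (3) sum to
$$\Big(\alpha_g+\frac{\beta_g}4\Big)(x-y)^2+\frac{\beta_g}4(x+y)^2 .$$
The first coefficient equals $(1-a^2)^2/(4\beta_g)$ if $a<1$, and $1/g$ if $a=1$. Fact 2 gives $\beta_h\le\beta_{h+1}\le(1+1/h)\beta_h$. So the displayed form for $g=h+1$ is at least $h/(h+1)$ times the form for $g=h$.

The last terms in (3) sum to $(1-a^2)z_0^2/2\ge0$, whatever the gaps. Hence the least cost of a path with sampled values $z$ under $P$ is at least $\frac h{h+1}Q(z)$. The claim follows from (2) and (6). ∎

## REFERENCES

[1] D. Hartman and J. S. Baras, "Near-optimal solution to the non-uniform sampling problem in Kalman filtering," IEEE Conference on Decision and Control, 2019.

[2] P. Singh, M. Chen, L. Carlone, S. Karaman, E. Frazzoli and D. Hsu, "Supermodular mean squared error minimization for sensor scheduling in optimal Kalman filtering," American Control Conference, 2017.

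[3] L. F. O. Chamon, G. J. Pappas and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," arXiv:1912.03799.

[4] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642.

[5] L. Ye, N. Woodford, S. Roy and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951.

[6] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010.

[7] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031.

[8] L. Shi, P. Cheng and J. Chen, "Sensor data scheduling for optimal state estimation with communication energy constraint," Automatica 47 (2011).

[9] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," IEEE Transactions on Automatic Control 62 (2017).

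[10] R. E. Kalman, Y. C. Ho and K. S. Narendra, "Controllability of linear dynamical systems," Contributions to Differential Equations 1 (1963).

[11] A. Kohlenberg, "Exact interpolation of band-limited functions," Journal of Applied Physics 24 (1953).

[12] T. Kailath, A. H. Sayed and B. Hassibi, *Linear Estimation*, Prentice Hall, 2000.

[13] S. Blunck, "Maximal regularity of discrete and continuous time evolution equations," Studia Mathematica 146 (2001).
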